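# Multiple testing of sparsely observed cross-covariance functions: the detection boundary falls with the network degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A functional network can be estimated by testing, for every pair among $p$ random curves, whether their cross-covariance function vanishes. The existing false discovery theory for this problem requires very densely sampled curves and does not say how weak a discoverable edge can be. We determine this boundary, up to logarithmic factors, for Gaussian curves with $\beta$-smooth covariance functions, $\beta\ge1$. With $n$ subjects, $T\ge1$ noisy measurements per curve and average degree at most $d$, the minimax missed signal per edge, over procedures built on valid p-values, is

$$
n^{-1}+(nT)^{-\frac{4\beta}{4\beta+1}}+d^{-\frac1{2\beta+1}}(nT^2)^{-\frac{2\beta}{2\beta+1}} .
$$

As the degree grows, the rate improves polynomially from that of a bivariate function to that of a univariate one. No factor structure is assumed. Procedures that test each pair from its own two curves cannot obtain this improvement. We construct an adaptive procedure that does, and that controls the false discovery rate in finite samples under arbitrary dependence between the tests.

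**Keywords:** Discretely observed functional data; False discovery control; Functional covariance model; Minimax testing; Phase transition.

## 1 Introduction

Longitudinal studies, wearable sensors and brain imaging all record many curves on each of a moderate number of subjects. Such data are modelled as independent copies $\mathbf X_i(\cdot)=\{X_{i1}(\cdot),\dots,X_{ip}(\cdot)\}^{\top}$, $i=1,\dots,n$, of a process on $[0,1]$, with covariance functions

$$
\Sigma_{jk}(u,v)=\mathrm{Cov}\{X_{ij}(u),X_{ik}(v)\}.
$$

Each curve is seen at only $T$ time points, with noise, and $p$ may exceed $n$.

Fang, Jiang and Qiao (2024) proposed to estimate the network of these curves by testing

$$
H_{0,jk}:\Sigma_{jk}\equiv0\quad\text{against}\quad H_{1,jk}:\Sigma_{jk}\not\equiv0,\qquad 1\le j<k\le p. \tag{1}
$$

They smooth each curve, compute a Hilbert–Schmidt statistic from each pair of curves, and choose a threshold to control the false discovery rate (FDR). Their guarantee is asymptotic and restricts the dependence among the statistics. Their sufficient conditions also need $T\gg n^{5/4}$. This leaves two questions: what can be done when $T$ is small, and which edges can be found at all?

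There is a natural guess. The bivariate function $\Sigma_{jk}$ is observed through $nT^2$ noisy products. For small $T$, classical testing theory then suggests that its squared norm must exceed $(nT^2)^{-2\beta/(2\beta+1)}$, and that the other $p-2$ curves add only a logarithmic cost for multiplicity.

We show that this guess fails once the degree grows. If one curve is correlated with many others, positive definiteness forces those others to be correlated among themselves. Smoothness also bounds the total variance of each curve at each resolution. Together, these facts imply that one principal component per neighbour retains most of the signal, however fine the resolution. The sampling noise in all remaining components can be discarded.

The paper makes three contributions.

- We construct p-values for (1) that use the whole network and are valid in finite samples. They give FDR control for every $p$ and every $T\ge1$, with no condition on the dependence between tests.
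- We show that the resulting procedure attains the rate in the abstract without knowing the smoothness, the degree or the graph.
- We prove a matching lower bound for every degree. We also prove that tests using only two curves at a time remain at the bivariate rate, however well connected the network is.

Our work connects large-scale testing of covariance structures (Liu, 2013; Cai and Liu, 2016) with the sparse-to-dense theory of functional data (Zhang and Wang, 2016). Recent additions to the latter concern covariance inference (Cai, Li and Hu, 2026), principal components (Yan and Yao, 2026) and optimal tests for a mean (Patilea and Saidi, 2026). In the high-dimensional theory of Guo et al. (2023), additional curves only worsen the rates. Univariate estimation rates are known for fixed eigenfunctions (Hall, Müller and Wang, 2006) and under stronger, tensor-product smoothness (Cai and Yuan, 2010). A benefit of dimension is known under assumed pervasive factors (Fan, Liao and Mincheva, 2013). The closest idea to ours is Chatterjee's (2015) observation that positive definiteness and a bounded diagonal suffice to denoise a large matrix. The rates for testing a single function, and the bump priors behind them, go back to Ingster; see Ingster and Suslina (2003). Testing along a direction learned from another part of the sample follows Kim and Ramdas (2024). To our knowledge, the dependence on the degree and the arguments that establish it are new.

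Section 2 gives the procedure and its guarantees, Section 3 the lower bounds, and Section 4 the limitations. Proofs are in the Supplementary Material.

We write $[q]=\{1,\dots,q\}$, $Q=p(p-1)/2$ and $L=\log(np)$. The Euclidean or Frobenius norm is $\|\cdot\|$, with inner product $\langle\cdot,\cdot\rangle$. The operator norm is $\|\cdot\|_{\rm op}$, and the norm of $L_2([0,1]^2)$ is $\|\cdot\|_{\mathcal S}$. Constants $c,C>0$ depend only on the smoothness $\beta$, the level $\alpha$ and the basis order $r$ introduced below.

## 2 Test with discretely observed functional data

Let $n\ge10$ and $p\ge2$. We observe

$$
W_{ijt}=X_{ij}(U_{ijt})+\varsigma_{ijt},\qquad i\in[n],\ j\in[p],\ t\in[T]. \tag{2}
$$

The $U_{ijt}$ are uniform on $[0,1]$, and the law of $\varsigma_{ijt}$ depends only on $j$. The time points, the errors and the vectors $\mathbf X_i$ are mutually independent.

### 2.1 Testing a cross-covariance function

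Fix an integer $r\ge1$ and put $M_a=2^a$. Let $\mathcal V_a$ consist of the functions that are polynomials of degree less than $r$ on each dyadic interval of length $2^{-a}$, and let $\mathcal V_{-1}=\{0\}$. Let the vector $\psi_a(\cdot)$ list an orthonormal basis of $\mathcal V_a\ominus\mathcal V_{a-1}$. For $a\ge1$, choose each basis function to be supported on one dyadic interval of length $2^{1-a}$. Then $\psi_a$ has at most $rM_a$ entries and $\|\psi_a(u)\|^2\le CM_a$. The blocks of $\Sigma_{jk}$ are

$$
\Sigma^{ab}_{jk}=\iint\Sigma_{jk}(u,v)\,\psi_a(u)\psi_b(v)^{\top}\,du\,dv .
$$

Arrange the subjects in couples, and form five folds of $N=\lfloor n/10\rfloor$ couples. For a couple $i$ consisting of subjects $i'$ and $i''$, define

$$
Y^a_{ij}=\frac1{\sqrt2\,T}\sum_{t=1}^T\{W_{i'jt}\psi_a(U_{i'jt})-W_{i''jt}\psi_a(U_{i''jt})\}.
$$

For $j\ne k$, let $\widehat\Sigma^{ab,f}_{jk}$ be the average of $Y^a_{ij}Y^{b\top}_{ik}$ over fold $f$. Set $\widehat\Sigma^{ab,f}_{jj}=0$.

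Given a direction matrix $D$ computed from folds 1–4, we test on fold 5 using

$$
V(D)=\frac{\sum_i\zeta_i}{(\sum_i\zeta_i^2)^{1/2}},\qquad \zeta_i=Y_{ij}^{a\top}DY^b_{ik}, \tag{3}
$$

with $0/0=0$. The *raw direction* is $D=\widehat\Sigma^{ab,4}_{jk}$. It uses only curves $j$ and $k$.

### 2.2 Learning directions from the network

Fix a node $k$ and levels $a\le b$. For a nonempty set $J\subset[p]\setminus\{k\}$, let $P_J$ project onto the $|J|$ eigenvectors with the largest eigenvalues of the symmetric matrix $(\widehat\Sigma^{aa,1}_{jl})_{j,l\in J}$. Ties are broken by a fixed rule throughout.

For a family $\mathcal F$ of disjoint such sets, let $P_{\mathcal F}$ act as $P_J$ on each $J\in\mathcal F$ and as zero on the remaining nodes. Write $\widehat\Sigma^{ab,f}_{\cdot k}$ for the vertical stack of the blocks $\widehat\Sigma^{ab,f}_{jk}$, $j\ne k$. For each $m,h\in[p]$, choose

$$
\widehat{\mathcal F}\in\arg\max_{\mathcal F}\ \big\langle\widehat\Sigma^{ab,2}_{\cdot k},\,P_{\mathcal F}\widehat\Sigma^{ab,3}_{\cdot k}\big\rangle, \tag{4}
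$$

where $\mathcal F$ ranges over families of at most $h$ disjoint sets, each of size at most $m$. The corresponding *pooled direction* for $(j,k)$ is the $j$th block of $P_{\widehat{\mathcal F}}\widehat\Sigma^{ab,4}_{\cdot k}$.

### 2.3 Multiple testing of cross-covariance functions

Let $\bar a=\lfloor\frac12\log_2n\rfloor$, $n_c=2(\bar a+1)^2(p^2+1)$ and $H_Q=\sum_{q\le Q}q^{-1}$.

> **Algorithm 1.**
>
> **Step 1.** For each ordered pair of distinct nodes and all $0\le a\le b\le\bar a$, compute the raw direction and the $p^2$ pooled directions.
>
> **Step 2.** Let $V_{jk}$ be the largest statistic (3) over these directions and both orders of the pair. Set $\mathrm{pv}_{jk}=\min[1,\,n_c\exp\{-(V_{jk})_+^2/2\}]$.
>
> **Step 3.** Find the largest $q$ with $\mathrm{pv}_{(q)}\le\alpha q/(QH_Q)$, and reject the $q$ pairs with the smallest p-values. Reject nothing if there is no such $q$.

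**Theorem 1.** *Under (2), let $\mathcal H_0$ be the set of pairs whose curves are independent. Then $\mathbb P(\mathrm{pv}_{jk}\le u)\le u$ for all $u\in[0,1]$ and $(j,k)\in\mathcal H_0$. With respect to $\mathcal H_0$, Algorithm 1 has $\mathrm{FDR}\le\alpha|\mathcal H_0|/Q$.*

The study of power requires the following conditions.

**Condition 1.** The process $\mathbf X_i$ is Gaussian, with means bounded by one and continuous centred paths. The errors are centred Gaussian with variance at most one.

**Condition 2.** For all $j,k\in[p]$, the function $\Sigma_{jk}$ belongs to the unit ball of the Hölder class of order $\beta\ge1$ on $[0,1]^2$.

**Condition 3.** At most $pd/2$ pairs $j<k$ have $\Sigma_{jk}\not\equiv0$, where $d\in[p-1]$.

Under Condition 1, $\mathcal H_0$ is exactly the set of true hypotheses in (1). In Condition 2, the derivatives up to order $\lceil\beta\rceil-1$ are bounded, and the highest ones are Hölder with exponent $\beta-\lceil\beta\rceil+1$. The case $\beta=2$ is customary in local smoothing. Condition 3 bounds only the average degree, and is empty when $d=p-1$.

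Let $\mathcal P(\beta,d)$ be the class of laws satisfying these conditions. For a rejection set $\mathcal R$, define the *missed signal per edge*

$$
\mathrm{Miss}(\mathcal R)=\frac2{pd}\,\mathbb E\sum_{j<k:\,(j,k)\notin\mathcal R}\|\Sigma_{jk}\|_{\mathcal S}^2 ,
$$

and put

$$
\rho(d)=n^{-1}+(nT)^{-\frac{4\beta}{4\beta+1}}+d^{-\frac1{2\beta+1}}(nT^2)^{-\frac{2\beta}{2\beta+1}} .
$$

**Theorem 2.** *Suppose that Conditions 1–3 hold with $\beta\le r$. Then Algorithm 1 satisfies*

$$
\mathrm{Miss}(\mathcal R)\le CL^C\rho(d).
$$

*For $d=p-1$, the bound also holds if (4) is replaced by a fixed partition of $[p]\setminus\{k\}$ into $\lceil(p-1)/m\rceil$ sets of size at most $m$. That version runs in polynomial time.*

**Remark 1.** If there are $pd/2$ edges, each of norm at least $\epsilon$, the expected fraction missed is at most $CL^C\rho(d)/\epsilon^2$. The proof also applies with a Bonferroni correction in Step 3, so the same rate is available under family-wise error control.

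## 3 Lower bounds

A procedure has *pairwise level* $\alpha$ if, under every law in $\mathcal P(\beta,d)$, it rejects each true hypothesis with probability at most $\alpha$. This covers every procedure with family-wise error at most $\alpha$. It also covers the Benjamini–Hochberg and Benjamini–Yekutieli rules applied to any valid p-values, including p-values that use all $p$ curves.

A procedure is *edgewise* if each pair has a level-$\alpha$ test, based only on the data for its two curves, that rejects whenever the procedure rejects that pair. The procedure of Fang, Jiang and Qiao (2024) has this form, up to the error in its calibration.

**Theorem 3.** *Let $\alpha\le1/5$, $\beta\ge1$ and $d\in[p-1]$. The suprema below are over $\mathcal P(\beta,d)$.*

*(i) If $\mathcal R$ has FDR at most $\alpha$ throughout the class, or has pairwise level $\alpha$, then*

$$
\sup\mathrm{Miss}(\mathcal R)\ge c\big\{n^{-1}+(nT)^{-\frac{4\beta}{4\beta+1}}\big\}.
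$$

*(ii) If $\mathcal R$ has pairwise level $\alpha$, then $\sup\mathrm{Miss}(\mathcal R)\ge cL^{-3}\rho(d)$.*

*(iii) If $\mathcal R$ is edgewise, then $\sup\mathrm{Miss}(\mathcal R)\ge cL^{-3}\rho(1)$, whatever $d$ is.*

Theorems 2 and 3(ii) identify the minimax rate for all $n,T,p,d$, up to powers of $L$. With $d^*=(n/T^{4\beta})^{2\beta/(4\beta+1)}$, there are three phases.

| Sampling | Degree | Minimax rate |
|---|---|---|
| $T\ge n^{1/(4\beta)}$ | any | $n^{-1}$ |
| $T<n^{1/(4\beta)}$ | $d\le d^*$ | $d^{-1/(2\beta+1)}(nT^2)^{-2\beta/(2\beta+1)}$ |
| $T<n^{1/(4\beta)}$ | $d\ge d^*$ | $(nT)^{-4\beta/(4\beta+1)}$ |

By part (i), the first and third rows are also optimal among all FDR-controlling procedures. Note that $d^*\le n^{1/2}$.

**Remark 2.** Take $\beta=2$ and bounded $T$. Edgewise procedures cannot improve on $n^{-4/5}$. Algorithm 1 attains $n^{-4/5}d^{-1/5}$ up to $d=n^{4/9}$, and $n^{-8/9}$ beyond. The gain occurs even if $d$ is a vanishing fraction of $p$. It also occurs with one measurement per curve, when the marginal covariance functions are not identifiable.

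## 4 Discussion

Four limitations should be noted.

- We have not determined the logarithmic factors.
- The search (4) takes exponential time. Polynomial-time optimality is proved only when $d$ is proportional to $p$.
- In the middle phase, the matching lower bound assumes pairwise level $\alpha$. We do not know whether an FDR procedure can do better by abandoning error control for a few individual pairs.
- The power results concern Gaussian curves and time points that are independent across curves. Shared visit times and functional graphical models require further work.

---

# Supplementary material

## A Proofs of main theoretical results

We write $x\lesssim y$ for $x\le CL^Cy$. An event holds *with high probability* (w.h.p.) if its probability is at least $1-(np)^{-A}$ for any prescribed constant $A$, with the other constants depending on $A$. Polynomially many such events may be intersected. Put

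$$
\tau_a=M_a^{-\beta},\qquad \kappa_a=\tau_a+T^{-1},\qquad \nu=(nT^2)^{-1}.
$$

### A.1 Proof of Theorem 1

Condition on folds 1–4, and take a pair in $\mathcal H_0$. The vector $Y^a_{ij}$ is a difference of two independent copies, so it is symmetric. It is also independent of $Y^b_{ik}$. Hence the $\zeta_i$ are independent and symmetric.

Conditioning on their absolute values and using Hoeffding's inequality gives $\mathbb P\{V(D)\ge t\}\le e^{-t^2/2}$ for $t>0$. A union bound over at most $n_c$ directions proves validity. Benjamini and Yekutieli (2001, Theorem 1.3) show that Step 3 has FDR at most $\alpha|\mathcal H_0|/Q$ for arbitrarily dependent valid p-values. $\square$

### A.2 Proof of Theorem 2

Let $\mathcal X$ be the $\sigma$-field of the latent curves. Write $Y^a_{ij}=Z^a_{ij}+e^a_{ij}$, where

$$
Z^a_{ij}=2^{-1/2}\int(X_{i'j}-X_{i''j})\psi_a .
$$

The $Z$'s are centred and jointly Gaussian, with covariance blocks $\Sigma^{ab}_{jk}$. Put $\Lambda_{ij}=1+\sup|X_{i'j}|+\sup|X_{i''j}|$. We drop the index $i$ for a generic couple, and write $|V|_q=(\mathbb E\|V\|^q)^{1/q}$.

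Fix $k$ and $a\le b\le\bar a$. A subscript $J\subset[p]\setminus\{k\}$ denotes stacking over $j\in J$. Put

$$
S_j=\Sigma^{ab}_{jk},\qquad \Sigma_J=(\Sigma^{aa}_{jl})_{j,l\in J},\qquad \sigma^2=\kappa_b/n,\qquad \eta=\sigma^2M_b^{1/2}.
$$

Split the estimation error in a fold $f$ as

$$
\Xi_j=\widehat\Sigma^{ab,f}_{jk}-S_j=F_j+E_j,\qquad F_j=\frac1N\sum_iZ^a_{ij}Y^{b\top}_{ik}-S_j,\qquad E_j=\frac1N\sum_ie^a_{ij}Y_{ik}^{b\top}.
$$

Without subscripts, $S$ and $\Xi$ are the stacks over all $j\ne k$. We need three lemmas, proved in Section B.

**Lemma A1.** *(i) At all levels, $\mathrm{tr}\,\Sigma^{aa}_{jj}\le C\tau_a$ and $\sum_{a\ge0}\|\Sigma^{ab}_{jk}\|^2\le C\tau_b^2$.*

*(ii) Given $\mathcal X$, the errors for different $(i,j)$ are independent and centred, and $\mathrm{Cov}(e^a_j\mid\mathcal X)\preceq\Lambda_j^2I/T$. For $q\ge2$,*

$$
|\Lambda_j|_q\le Cq^{1/2},\qquad |Z^a_j|_q\le C(q\tau_a)^{1/2},\qquad |e^a_j|_q\le Cq(M_a/T)^{1/2}.
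$$

*(iii) For every fixed matrix $H$,*

$$
\mathbb E(Z_J^{a\top}HY^b_k)^2\le C\kappa_b\|\Sigma_J^{1/2}H\|^2,\qquad \mathbb E(e_J^{a\top}HY_k^b)^2\le C\kappa_b\|H\|^2/T .
$$

**Lemma A2.** *Let $m^2M_a\le n$, $P_J^\perp=I-P_J$ and $\theta_J=\|P_J^\perp\Sigma_JP_J^\perp\|_{\rm op}$.*

*(i) For each fixed $J$ with $|J|\le m$, w.h.p.,*

$$
\|P_J^\perp S_J\|^2\lesssim\tau_b\{\tau_a+m/n+(\nu mM_a)^{1/2}\}.
$$

*(ii) W.h.p., $\theta_J\lesssim1$ simultaneously for all $J$ with $|J|\le m$.*

**Lemma A3.** *Let $m^2M_a\le n$. For each $J$ with $|J|\le m$, fix a matrix $H_J$ and an orthogonal projection $\Pi_J$ of rank at most $m$. W.h.p., simultaneously for all these $J$,*

$$
|\langle H_J,E_J\rangle|\lesssim\sigma m^{1/2}\|H_J\|,\qquad
|\langle H_J,F_J\rangle|\lesssim\sigma m^{1/2}\|\Sigma_J^{1/2}H_J\|,
$$

$$
\|\Pi_JE_J\|^2+\|F_J\|^2\lesssim\sigma^2mM_b .
$$

Let $d_k$ be the degree of node $k$. Let $\pi_j$ be the conditional probability, given folds 1–4, that $\{j,k\}$ is not rejected. We bound

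$$
\mathcal L_k^{ab}=\sum_{j\ne k}\|S_j\|^2\,\mathbb E\pi_j .
$$

**Step 1: the test along one direction.** Let $S_j\ne0$ and $\bar S_j=S_j/\|S_j\|$. Consider any direction used by the algorithm for this block, with any decomposition $D=S_j+B+\Delta$. The pair is rejected whenever $V(D)\ge t_0=CL^{1/2}$.

In (3), $\mu:=\mathbb E\zeta_i=\langle D,S_j\rangle$, and Lemma A1 gives $\mathbb E\zeta_i^2\le C\kappa_a\kappa_b\|D\|^2$. If $\mu>0$, the Chebyshev and Markov inequalities give

$$
\pi_j\le\mathbb P\Big(\sum\zeta_i\le\frac{N\mu}2\Big)+\mathbb P\Big(\sum\zeta_i^2\ge\frac{N^2\mu^2}{4t_0^2}\Big)\le\frac{4(1+t_0^2)\mathbb E\zeta_i^2}{N\mu^2}.
$$

Thus, whatever the sign of $\mu$, we have $\mu\pi_j^{1/2}\le w\|D\|$ with $w\lesssim(\kappa_a\kappa_b/n)^{1/2}$. Put $y=\|S_j\|\pi_j^{1/2}$. Multiplying $\|S_j\|^2=\mu-\langle B+\Delta,S_j\rangle$ by $\pi_j$ gives

$$
y^2\le w(y+\|B\|+\|\Delta\|)+y(\|B\|+|\langle\Delta,\bar S_j\rangle|).
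$$

Therefore

$$
\|S_j\|^2\pi_j\lesssim\frac{\kappa_a\kappa_b}n+\|B\|^2+\Big(\frac{\kappa_a\kappa_b}n\Big)^{1/2}\|\Delta\|+\langle\Delta,\bar S_j\rangle^2. \tag{S.1}
$$

**Step 2: raw directions.** Take $B=0$ and $\Delta=\Xi_j$ from fold 4. By Lemma A1, $\Delta$ has variance at most $C\kappa_a\kappa_b/n$ in each unit direction, and it has at most $CM_aM_b$ entries. Hence

$$
\mathcal L^{ab}_k\lesssim d_k\,\kappa_a\kappa_b(M_aM_b)^{1/2}/n. \tag{S.2}
$$

**Step 3: the selected family.** Assume $d_k\ge1$. Take $m$ with $m^2M_a\le n$, and $h=\lceil d_k/m\rceil$. Let $\Xi=F+E$ and $\Xi'=F'+E'$ be the errors in folds 2 and 3. Define $R(\mathcal F)=\|(I-P_{\mathcal F})S\|^2$. Up to a term that does not depend on $\mathcal F$, the criterion in (4) equals

$$
-R(\mathcal F)-\langle(I-P_{\mathcal F})S,\Xi+\Xi'\rangle+\langle\Xi,P_{\mathcal F}\Xi'\rangle. \tag{S.3}
$$

Condition on fold 1, on the event of Lemma A2(ii). All bounds in this step hold w.h.p., uniformly in $J$. For matrices determined by the other folds, Lemma A3 with sizes $1$ and $m$ gives

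$$
|\langle H_j,\Xi_j\rangle|\lesssim\sigma\|H_j\|,\qquad |\langle P_J^\perp H_J,\Xi_J\rangle|\lesssim\sigma m^{1/2}\|P_J^\perp H_J\|, \tag{S.4}
$$

and likewise for $\Xi'$.

Apply the second bound to the sets in $\mathcal F$, and the first to the at most $d_k\le hm$ uncovered neighbours of $k$. By Cauchy–Schwarz, the middle term of (S.3) has absolute value $\lesssim\sigma\{hmR(\mathcal F)\}^{1/2}$.

For the last term, use the following identity on each $J$:

$$
\begin{aligned}
\langle\Xi_J,P_J\Xi'_J\rangle={}&\sum_{j\in J}\{\langle F_j,\Xi'_j\rangle+\langle F'_j,E_j\rangle\}\\
&-\langle P_J^\perp F_J,\Xi_J'\rangle-\langle P_J^\perp F_J',E_J\rangle+\langle P_JE_J,E_J'\rangle .
\end{aligned}
$$

In each inner product, condition on the fold that determines its first argument. By (S.4) and Lemma A3, each summand in the first line is $\lesssim\sigma\cdot\sigma M_b^{1/2}=\eta$ in absolute value. Each term in the second line is $\lesssim\sigma m^{1/2}\cdot\sigma(mM_b)^{1/2}=m\eta$ in absolute value. Thus $|\langle\Xi,P_{\mathcal F}\Xi'\rangle|\lesssim hm\eta$.

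Let $\mathcal F^*$ be a fixed partition of the neighbours of $k$ into $h$ sets of size at most $m$. Comparing (S.3) at $\widehat{\mathcal F}$ and $\mathcal F^*$, and using $\sigma^2\le\eta$, gives $R(\widehat{\mathcal F})\lesssim R(\mathcal F^*)+hm\eta$. By Lemma A2(i),

$$
R(\widehat{\mathcal F})\lesssim hm\,\delta_m,\qquad \delta_m:=\eta+\frac1n+\frac{\tau_a\tau_b}m+\tau_b\Big(\frac{\nu M_a}m\Big)^{1/2}. \tag{S.5}
$$

Since $R(\widehat{\mathcal F})\le d_k$ always, this bound also holds in expectation.

**Step 4: pooled directions.** Condition on folds 1–3 and put $P=P_{\widehat{\mathcal F}}$. In (S.1), take $B$ and $\Delta$ to be the blocks $B_j$ and $\Delta_j$ of $-(I-P)S$ and $P\Xi$, where $\Xi$ now comes from fold 4. Then $\sum_j\|B_j\|^2=R(\widehat{\mathcal F})$.

Let $w_j$ be the trace of the $j$th diagonal block of $P(\Sigma_{[p]\setminus\{k\}}+I)P$. The projection $P$ has rank at most $hm$ and involves at most $hm$ nodes, so $\sum_jw_j\le Chm$. Lemma A1(iii) gives

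$$
\mathbb E\langle\Delta_j,\bar S_j\rangle^2\le C\sigma^2w_j,\qquad \mathbb E\|\Delta_j\|^2\le C\sigma^2M_bw_j.
$$

Sum (S.1) over the at most $hm$ neighbours, using $\kappa_a\le2$ and Cauchy–Schwarz. With (S.5), this yields

$$
\mathcal L^{ab}_k\lesssim hm\,\delta_m\le(d_k+m)\delta_m. \tag{S.6}
$$

**Step 5: summing over levels.** Write $\rho=\rho(d)$. By Parseval's identity,

$$
\|\Sigma_{jk}\|^2_{\mathcal S}\le\sum_{a\le b}\big(\|\Sigma^{ab}_{jk}\|^2+\|\Sigma^{ab}_{kj}\|^2\big).
$$

By Lemma A1(i), the levels with $\tau_b^2\le\rho$ contribute at most $C\rho$ per edge.

Every other level has $M_b<\rho^{-1/(2\beta)}\le n^{1/2}$, so $b\le\bar a$. The second term of $\rho$ then gives $M_b^{1/2}/(nT)\le\rho$. Since $\kappa_bM_b^{1/2}\le1+M_b^{1/2}/T$, we obtain $\eta\le2\rho$. Put $M=(M_aM_b)^{1/2}$ and $M_*=\rho/\nu$.

If $M\le M_*$, use (S.2) together with

$$
\kappa_a\kappa_bM/n\le n^{-1}(1+M_a^{1/2}/T)(1+M_b^{1/2}/T)\le3\rho+\nu M\le4\rho.
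$$

If $M>M_*$, take $m=\min\{d,\lfloor(n/M_a)^{1/2}\rfloor\}$. We claim that

$$
M^{1-2\beta}/m\le2\rho M_*. \tag{S.7}
$$

When $m=d$, this follows from $M_*^{-2\beta}/d\le\rho$, which says that $\rho$ is at least its third term. Otherwise $m\ge(n/M)^{1/2}/2$, so the left side is at most $2M_*^{3/2-2\beta}n^{-1/2}$. The claim then follows from

$$
n\rho^2M_*^{4\beta-1}=n^{4\beta}T^{8\beta-2}\rho^{4\beta+1}\ge T^{4\beta-2}\ge1.
$$

By (S.7), $\tau_a\tau_b/m=M^{-2\beta}/m\le2\rho$ and $\tau_b^2\nu M_a/m\le\nu M^{1-2\beta}/m\le2\rho^2$. Hence $\delta_m\le C\rho$.

In both cases $\mathcal L_k^{ab}\lesssim(d_k+d)\rho$. There are $O(L^2)$ pairs of levels, and $\sum_k(d_k+d)\le2pd$. This proves the first assertion.

For the fixed partition, Lemma A2(i) gives (S.5) directly, with $hm\le2p$. Steps 4 and 5 then apply with $d_k$ replaced by $d=p-1$. $\square$

### A.3 Proof of Theorem 3(i)

In all lower bounds the errors have variance one. Divide the nodes into $\lfloor p/(d+1)\rfloor$ independent groups of size $d+1$, and set any remaining curves to zero. The number $Q_{\rm in}$ of pairs within groups lies between $pd/4$ and $pd/2$.

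Fix a nonzero smooth function $\phi$ supported in $(0,1)$, with $0\le\phi\le1$. For an integer $M$, put $\phi_\ell(u)=\phi(Mu-\ell+1)$, $\ell\in[M]$.

Split each group as evenly as possible into $J_1$ and $J_2$. At least half of its pairs cross this split. For each subject, let

$$
X_j=\xi/2\quad(j\in J_1),\qquad X_k=\xi_k/2+\omega_k\,\xi f_k\quad(k\in J_2),
$$

where $\xi$ and the $\xi_k$ are independent standard normal variables. The parameters $\omega_k\sim\mathrm{Bernoulli}(1/2)$ and $f_k$ are drawn independently, once for all subjects. We use two choices of $f_k$. For small $c$, both give laws in $\mathcal P(\beta,d)$.

*First choice: $f_k=cn^{-1/2}$.* Reveal all values of $\xi$ and the complete curves $X_k$. The expected Kullback–Leibler divergence between $\omega_k=1$ and $\omega_k=0$ is $2c^2$.

*Second choice: $f_k=cM^{-\beta}\sum_\ell\pm\phi_\ell$,* with independent signs and $M=\lceil(nT)^{2/(4\beta+1)}\rceil\le nT$. Reveal the time points and all values of $\xi$ and $\xi_k$. The likelihood ratio for node $k$ has second moment $\prod_\ell\cosh x_\ell$, where

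$$
x_\ell=c^2M^{-2\beta}\sum_{i,t}(\xi^{(i)})^2\phi_\ell(U_{ikt})^2
$$

and $\xi^{(i)}$ is the value for subject $i$. Since $\mathbb Ex_\ell^2\le6c^4M^{-4\beta}(nT/M)^2$, the expected divergence is at most $\frac12\sum_\ell\mathbb Ex_\ell^2\le3c^4$.

In either case, the other nodes carry no further information on $\omega_k$. For small $c$, Pinsker's inequality shows that changing $\omega_k$ changes any rejection probability by at most $1/10$.

Rejections outside the groups are all false. Hence the false discovery proportion is at least the number of false rejections within groups divided by $Q_{\rm in}$. FDR control therefore bounds the average of $\mathbb P\{(j,k)\in\mathcal R\mid\omega_k=0\}$ over crossing pairs by $4\alpha\le4/5$. Pairwise level $\alpha$ also implies this bound.

The corresponding average given $\omega_k=1$ is at most $9/10$. When $\omega_k=1$, a crossing pair has $\|\Sigma_{jk}\|^2_{\mathcal S}=\frac14\int f_k^2$, which is nonrandom. The two choices give the two terms in (i). $\square$

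### A.4 Proof of Theorem 3(ii) and (iii)

Let $K_0$ be a large integer constant and let $K\ge K_0$ be an integer. Put

$$
\rho_K=K^{-\frac1{2\beta+1}}\nu^{\frac{2\beta}{2\beta+1}},\qquad L_0=\log(Kn),\qquad M=\big\lceil\{L_0^3/(K\nu)\}^{\frac1{2\beta+1}}\big\rceil,
$$

and set $\tau=cM^{-\beta}$ and $\epsilon^2=\tau^2/K$, with $c\le1$. By part (i), we may assume

$$
\rho_K\ge\max\{n^{-1},(nT)^{-4\beta/(4\beta+1)}\}. \tag{S.8}
$$

Then $(K\nu)^{-1/(2\beta+1)}=\rho_K/\nu\ge T^2$, so $M\ge T^2$ and $\epsilon^2\ge c\rho_K/L_0^3$.

Draw independent uniform vectors $A_{j\ell}\in\{-1,1\}^K$. Define

$$
G_{j\ell,k\ell'}=\omega_{jk}\frac\tau K\langle A_{j\ell},A_{k\ell'}\rangle,\qquad
\Sigma_{jk}(u,v)=\sum_{\ell,\ell'}G_{j\ell,k\ell'}\,\phi_\ell(u)\phi_{\ell'}(v), \tag{S.9}
$$

where $\omega_{jj}=2$ and $\omega_{jk}=\omega_{kj}\in\{0,1\}$ for $j\neq k$.

If at most one pair has $\omega_{jk}=0$, the matrix $\omega$ is positive semidefinite. By the Schur product theorem, (S.9) is then a covariance function. It satisfies Condition 2 for small $c$, because the entries of $G$ are bounded by $2\tau$ and the bumps have disjoint supports.

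For a group of $m$ centred Gaussian curves, let $\mathbb P_1$ be the law of the data, averaged over $A$, when every pair has $\omega_{jk}=1$. Let $\mathbb P_0$ be the corresponding law with only $\omega_{12}=0$.

**Lemma A4.** *Under (S.8), if $K_0$ is large enough and $2\le m\le K$, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $1/20$.*

For (ii), take $m=d+1$ and $K=\max(m,K_0)$. Use the prior of $\mathbb P_1$ independently in each group. For a given group, the other groups act only as external randomization. Pairwise level $\alpha$ and Lemma A4 show that each pair within a group is rejected with probability at most $\alpha+1/20\le1/4$.

For such a pair,

$$
\|\Sigma_{jk}\|^2_{\mathcal S}=\Big(\int\phi^2\Big)^2\epsilon^2\,\Omega,\qquad \Omega=\frac1{KM^2}\sum_{\ell,\ell'}\langle A_{j\ell},A_{k\ell'}\rangle^2 .
$$

Here $\mathbb E\Omega=1$ and $\mathbb E\Omega^2\le3$. By Cauchy–Schwarz, $\mathbb E[\Omega\,I\{(j,k)\notin\mathcal R\}]\ge1-(3/4)^{1/2}$. Thus the average of $\mathrm{Miss}(\mathcal R)$ under the prior is at least $c\epsilon^2$, proving (ii).

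For (iii), use the same groups with $K=K_0$. A test based on two curves sees only their marginal law. Lemma A4 with $m=2$ therefore again bounds each rejection probability by $1/4$, and the same calculation finishes the proof. $\square$

## B Additional technical proofs

### B.1 Standard inequalities

**Inequality 1** (Tropp, 2012). Let $B_i$ be independent centred symmetric $q\times q$ matrices with $\|B_i\|_{\rm op}\le R$ and $\|\sum\mathbb EB_i^2\|_{\rm op}\le s^2$. Then $\|\sum B_i\|_{\rm op}\le C(st^{1/2}+Rt)$ with probability at least $1-2qe^{-t}$.

We use the following consequence. Let $V_1,\dots,V_N$ be independent copies of a vector $V$ of dimension at most $(np)^C$. Suppose that $\|\mathbb EVV^\top\|_{\rm op}\le s$ and $|V|_q\le q^2R$ for all $q\ge2$. Then, w.h.p.,

$$
\Big\|N^{-1}\sum V_iV_i^\top-\mathbb EVV^\top\Big\|_{\rm op}\lesssim(sR^2/n)^{1/2}+R^2/n. \tag{S.10}
$$

Indeed, truncation at $\|V_i\|\le CL^2R$ is inactive w.h.p. and changes the expectation by at most $CR^2/n$. Inequality 1 applies to the truncated terms.

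**Inequality 2** (Adamczak, 2008, Theorem 4). Let $\zeta_1,\dots,\zeta_N$ be independent and centred, with variances at most $s^2$ and sub-exponential norms at most $R$. For $t\ge1$, $|\sum\zeta_i|\le C\{s(Nt)^{1/2}+Rt\log(2N)\}$ with probability at least $1-4e^{-t}$.

**Inequality 3** (Rudelson and Vershynin, 2013). For a vector $y$ of independent uniform signs,

$$
\mathbb P(|y^\top By-\mathrm{tr}B|>t)\le2\exp\{-c\min(t^2/\|B\|^2,\,t/\|B\|_{\rm op})\}.
$$

Integration gives $\mathbb Ee^{|y^\top By|}\le C\exp(|\mathrm{tr}B|+C\|B\|^2)$ when $\|B\|_{\rm op}$ is below a small absolute constant.

**Inequality 4** (Vershynin, 2018, Theorem 4.4.5). A $q\times q'$ matrix of independent uniform signs has operator norm at most $C(\sqrt q+\sqrt{q'}+t)$ with probability at least $1-2e^{-t^2}$.

### B.2 Proof of Lemma A1

(i) The bounds at level zero are immediate. At level $a\ge1$, a basis function $\psi$ is supported on an interval of length $2/M_a$ and is orthogonal to polynomials of degree less than $r$. Subtracting a Taylor polynomial of $\Sigma_{jj}$ gives

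$$
\iint\Sigma_{jj}(u,v)\psi(u)\psi(v)\,du\,dv\le CM_a^{-\beta}\Big(\int|\psi|\Big)^2\le CM_a^{-\beta-1}.
$$

Summing over the basis proves the trace bound. Similarly, the projection of $\Sigma_{jk}(u,\cdot)$ onto level $b$ has $L_2$ norm at most $C\tau_b$. Squaring and integrating over $u$ proves the second bound.

(ii) Conditional independence and centring follow from (2). The covariance bound follows from orthonormality of $\psi_a$.

Since $\Sigma_{jj}$ is Lipschitz, Dudley's entropy bound and Gaussian concentration give the moments of $\Lambda_j$. Those of $Z_j^a$ follow from (i). Finally, symmetrization and the Khintchine–Kahane inequality give

$$
|e_j^a|_q\le Cq^{1/2}(M_a/T)^{1/2}|W_{1j1}|_q\le Cq(M_a/T)^{1/2}.
$$

(iii) Put $\Theta=\|Z_k^b\|^2+\Lambda_k^2/T$. Then $\mathbb E(Y_k^bY_k^{b\top}\mid\mathcal X)\preceq\Theta I$ and $|\Theta|_2\le C\kappa_b$. The first expectation is at most $\mathbb E(\Theta\|H^\top Z_J^a\|^2)$. By conditional independence, the second is at most $T^{-1}\sum_{j\in J}\mathbb E(\Theta\Lambda_j^2)\|H_j\|^2$. Cauchy–Schwarz and the Gaussian fourth moment bound finish the proof. $\square$

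### B.3 Proof of Lemma A2

Write $\widehat\Sigma_J=(\widehat\Sigma^{aa,1}_{jl})_{j,l\in J}$. Suppose that

$$
\tfrac12\Sigma_J-\theta I\preceq\widehat\Sigma_J\preceq\tfrac32\Sigma_J+\theta I. \tag{S.11}
$$

Since $\mathrm{tr}\,\Sigma_J\le C|J|\tau_a$, all eigenvalues of $\widehat\Sigma_J$ after the first $|J|$ are at most $C\tau_a+\theta$. Compressing the left inequality by $P_J^\perp$ gives

$$
\theta_J\le C\tau_a+4\theta. \tag{S.12}
$$

Let $\Gamma=\mathbb EY_J^aY_J^{a\top}$, and let $\widehat\Gamma$ be its sample version in fold 1. The matrix $\Gamma-\Sigma_J$ is block diagonal, with operator norm at most $C/T$. For $\lambda\ge1/T$, apply (S.10) to $(\Sigma_J+\lambda I)^{-1/2}Y_J^a$. W.h.p.,

$$
\pm(\widehat\Gamma-\Gamma)\preceq\{(\gamma/\lambda)^{1/2}+\gamma/\lambda\}(\Sigma_J+\lambda I), \tag{S.13}
$$

where $\gamma\lesssim|J|(\tau_a+M_a/T)/n$ does not depend on $\lambda$.

For (i), take $\lambda=1/T+16\gamma$. The right side of (S.13) is then at most $\frac12\Sigma_J+C\{(\gamma/T)^{1/2}+\gamma\}I$. The same inequality controls each diagonal block of $\widehat\Gamma-\Gamma$, and the diagonal blocks of $\Sigma_J$ have operator norm at most $C\tau_a$. Deleting the diagonal blocks therefore gives (S.11) with

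$$
\theta\le C\{\tau_a+(\gamma/T)^{1/2}+\gamma\}\lesssim\tau_a+m/n+(\nu mM_a)^{1/2},
$$

where we used $mM_a\le n$.

For each coordinate $z$ of $Z_k^b$, Cauchy–Schwarz gives $\|\mathrm{Cov}(P_J^\perp Z_J^a,z)\|^2\le\theta_J\mathrm{Var}(z)$. Summing over the coordinates yields $\|P_J^\perp S_J\|^2\le C\theta_J\tau_b$. With (S.12), this proves (i).

For (ii), apply (S.13) with $\lambda=1$ to all sets of two nodes. W.h.p., every off-diagonal block of $\widehat\Sigma_J-\Sigma_J$ has operator norm $\lesssim(M_a/n)^{1/2}$. Hence, for all $|J|\le m$,

$$
\|\widehat\Sigma_J-\Sigma_J\|_{\rm op}\lesssim m(M_a/n)^{1/2}+\tau_a\lesssim1.
$$

Now use (S.12). $\square$

### B.4 Proof of Lemma A3

There are at most $p^m$ sets $J$. Also, $M_aM_b\le n$ and $mM_b\le n$.

*The terms $E_J$.* Let $V_{ij}$ be the vectorization of $e^a_{ij}Y_{ik}^{b\top}$. Let $\mathcal G$ be generated by $\mathcal X$ and the $Y^b_{ik}$. W.h.p., for every $j\ne k$, both $N^{-1}\sum_iV_{ij}V_{ij}^\top$ and its conditional expectation given $\mathcal G$ have operator norm $\lesssim\kappa_b$.

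For the first matrix, use (S.10) with $s=C\kappa_b$ and $R^2=CM_aM_b\kappa_b$. The second has operator norm at most $\max_i\Lambda_{ij}^2\,\|N^{-1}\sum_iY^b_{ik}Y_{ik}^{b\top}\|_{\rm op}$, and (S.10) applies with $s=C\kappa_b$ and $R^2=CM_b\kappa_b$. Call this event $\mathcal E$.

Given $\mathcal G$, the variables $\zeta_{ij}=N^{-1}e_{ij}^{a\top}H_jY^b_{ik}$ are independent and centred. As in Bercu and Touati (2008), the inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives

$$
\mathbb E\exp\sum_{i,j}\big\{\zeta_{ij}-\tfrac12\zeta_{ij}^2-\tfrac12\mathbb E(\zeta_{ij}^2\mid\mathcal G)\big\}\le1.
$$

Rescaling $H$, we find $\bar\sigma\lesssim\sigma$ such that, for all $J$, $H$ and $t>0$,

$$
\mathbb P\big(|\langle H,E_J\rangle|>t\bar\sigma\|H\|,\ \mathcal E\big)\le2e^{-t^2/2}.
$$

A union bound with $t^2=CmL$ proves the first assertion. The unit sphere of $\{H:H=\Pi_JH\}$ has a $1/2$-net of size at most $5^{rmM_b}$. Taking $t^2=CmM_bL$ proves the bound on $\|\Pi_JE_J\|$.

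*The terms $F_J$.* Normalize $\|\Sigma_J^{1/2}H\|=1$; the zero case is trivial. Replace $Z_{iJ}^{a\top}HY^b_{ik}$ by zero when $\|Y_{ik}^b\|>CL(M_b\kappa_b)^{1/2}$. This truncation does not depend on $J$ and is inactive w.h.p. By Cauchy–Schwarz, it changes the mean by at most $C\sigma$.

The truncated variable has variance at most $C\kappa_b$. Its sub-exponential norm is $\lesssim(M_b\kappa_b)^{1/2}$, because $H^\top Z^a_J$ is a centred Gaussian vector with $\mathbb E\|H^\top Z^a_J\|^2=1$. Inequality 2 with $t=CmL$ gives, simultaneously in $J$,

$$
|\langle H,F_J\rangle|\lesssim\sigma m^{1/2}+m(M_b\kappa_b)^{1/2}/n\lesssim\sigma m^{1/2}.
$$

Apply the case $m=1$ to each entry of each $F_j$. This gives $\|F_j\|^2\lesssim\sigma^2M_b\,\mathrm{tr}\,\Sigma^{aa}_{jj}$. Summing over $J$ completes the proof. $\square$

### B.5 Proof of Lemma A4

Both $\mathbb P_0$ and $\mathbb P_1$ may be far from pure noise, so a direct comparison with noise does not suffice. We instead embed about $K^2/2$ copies of the testing problem in one auxiliary experiment. We then show that this experiment contains only $o(K^2)$ information about them.

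**Step 1: parameter bounds.** Condition (S.8) gives $\log M\le CL_0$. We also have

$$
nT^2\epsilon^2\le M/L_0^3,\qquad K^2T^2\epsilon^2\le L_0^{-2},\qquad nK^3T^4\epsilon^4\le K^2/L_0^3. \tag{S.14}
$$

The first follows from the definition of $M$. For the second, $\epsilon^2\le\rho_K/L_0^2$, while (S.8) gives

$$
K^2T^2\rho_K=T^2\nu^{4\beta}\rho_K^{-4\beta-1}\le T^{2-4\beta}\le1.
$$

The left side of the third is $K^2(nT^2\epsilon^2)T^2\tau^2\le K^2M^{2-2\beta}/L_0^3$, since $T^2\le M$.

**Step 2: the auxiliary experiment.** Take $K$ test nodes and $K$ base nodes. Give the $q_K=\binom K2$ pairs of test nodes independent $\mathrm{Bernoulli}(1/2)$ values $\omega_{jk}$, and give all other pairs the value one. Define $G$ by (S.9).

Consider one subject with time points $U$. An observation $x=(j,t)$ in bin $\ell_x$ has variance $1+2\tau\phi_{\ell_x}(U_x)^2$, whatever $A$ and $\omega$ are. After standardizing the $2KT$ observations, their formal covariance matrix is $I+\Delta$. Here $\Delta$ has zero diagonal and, for $x=(j,t)\ne x'=(k,t')$,

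$$
\Delta_{xx'}=w_xw_{x'}G_{j\ell_x,k\ell_{x'}},\qquad w_x=\frac{\phi_{\ell_x}(U_x)}{\{1+2\tau\phi_{\ell_x}(U_x)^2\}^{1/2}}\in[0,1].
$$

The weight $w_x$ is independent of the bin $\ell_x$.

Let $\mathcal A$ be the set of $(A,\omega)$ for which:

- (a) every off-diagonal entry of $\bar G=(\tau/K)AA^\top$ has absolute value at most $CL_0^{1/2}\epsilon$;
- (b) $\|G\|_{\rm op}\le CL_0^2\tau M$;
- (c) $\mathbb E_U\mathrm{tr}\,\Delta^4\le L_0K^3T^4\epsilon^4$.

We claim that $\mathbb P(\mathcal A^c)\le C/L_0$. Hoeffding's inequality and a union bound handle (a).

For (b), Inequality 4 gives $\|\bar G\|_{\rm op}\le C\tau M$ outside probability $2e^{-K}$. The matrix $\mathbb E_\omega G$ is a bounded linear combination of $\bar G$, its restriction to the test nodes, and their block-diagonal parts. It therefore obeys the same bound. The remainder $G-\mathbb E_\omega G$ is a sum of independent centred terms, one per test pair. Under (a), Inequality 1 applies with $s,R\le CL_0^{1/2}\tau M$ and $t=CL_0$. This gives (b).

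For (c), fix $U$ and $\omega$ and expand $\mathrm{tr}\,\Delta^4$. Every product of signs has nonnegative expectation. Therefore

$$
\mathbb E_A\mathrm{tr}\,\Delta^4\le16(\tau/K)^4\,\mathbb E_A\mathrm{tr}\{(A_UA_U^\top)^4\},
$$

where $A_U$ has rows $A_{j\ell_x}$. This matrix has rank at most $K$. It is a stack of $T$ matrices, each of which has $2K\times K$ independent signs. By Inequality 4, the right side is at most $CK\tau^4T^4=CK^3T^4\epsilon^4$. Markov's inequality proves the claim.

On $\mathcal A$, for every $U$ and every row $x$,

$$
\sum_{x'}\Delta_{xx'}^2\le CL_0KT\epsilon^2+4T\tau^2\le CL_0KT\epsilon^2. \tag{S.15}
$$

By (S.14), $\|\Delta\|\le1/2$ when $K_0$ is large. Thus $N(0,I+\Delta)$ is a genuine law for the standardized observations, even if (S.9) is not a covariance function for all $2K$ nodes.

Let $\mathbb P_*$ be the joint law of $\omega$ and the data on $n$ subjects, with $(A,\omega)$ conditioned on $\mathcal A$. Under the reference law $\mathbb Q$, let $\omega$ have its original distribution, independently of data generated with $\Delta=0$.

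**Step 3: the information bound.** Let $\Delta,\Delta'$ correspond to $(A,\omega),(A',\omega)\in\mathcal A$ and the same $U$. A Gaussian integral shows that the product of their likelihood ratios has expectation $\det(I-\Delta\Delta')^{-1/2}$ under $N(0,I)$.

Put $z=\mathrm{tr}(\Delta\Delta')$, so $|z|\le1/4$. Expanding the logarithm of the determinant gives

$$
\det(I-\Delta\Delta')^{-1/2}\le\exp(z/2+\|\Delta\Delta'\|^2)\le1+z/2+z^2+\mathrm{tr}\,\Delta^4+\mathrm{tr}\,\Delta'^4 .
$$

By (S.15), changing one time point changes $z$ by at most $CL_0KT\epsilon^2$. The Efron–Stein inequality gives $\mathrm{Var}_U(z)\le CL_0^2K^3T^3\epsilon^4$. Using $(\mathbb E_Uz)^2\le|\mathbb E_Uz|/4$, property (c) and (S.14), we obtain

$$
\{\mathbb E_U\det(I-\Delta\Delta')^{-1/2}\}^n\le\exp(n|\mathbb E_Uz|+CK^2/L_0). \tag{S.16}
$$

Fix $(A,\omega)\in\mathcal A$. Averaging over the bins shows that $n\mathbb E_Uz=y^\top By$, where $y$ stacks the columns of $A'$ and

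$$
B=\frac{nT^2\tau(\mathbb Ew_x^2)^2}{KM^2}\,I_K\otimes\widetilde G.
$$

Here $\widetilde G$ is $G$ with its diagonal blocks multiplied by $2(1-1/T)$. We have $\mathrm{tr}\,G=4KM\tau$, and (a) gives $\|G\|^2\le CL_0K^2M^2\epsilon^2$. Together with (b) and (S.14), these yield

$$
|\mathrm{tr}B|\le CK^2/L_0^3,\qquad \|B\|^2\le CK^2/L_0^5,\qquad \|B\|_{\rm op}\le C/L_0 .
$$

Average the right side of (S.16) over all $A'$ using Inequality 3, and then over $(A,\omega)\in\mathcal A$. Since $\mathbb P(\mathcal A)\ge1/2$,

$$
\mathrm{KL}(\mathbb P_*\,\|\,\mathbb Q)\le\log\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P_*}{d\mathbb Q}\Big)^2\le C+CK^2/L_0. \tag{S.17}
$$

**Step 4: returning to one pair.** Let $\varphi$ be any $[0,1]$-valued test for $m$ nodes. For each pair $e$ of test nodes, let $\varphi_e$ apply $\varphi$ to that pair and the first $m-2$ base nodes. Put $\Psi=\sum_e(2\omega_e-1)\varphi_e$.

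Given $(A,\omega)\in\mathcal A$, the data used by $\varphi_e$ have exactly the law of the genuine model (S.9), with only the pair $e$ possibly switched off. Removing the conditioning on $\mathcal A$ therefore gives

$$
\mathbb E_{\mathbb P_*}\Psi/q_K\ge\tfrac12(\mathbb E_{\mathbb P_1}\varphi-\mathbb E_{\mathbb P_0}\varphi)-2\mathbb P(\mathcal A^c).
$$

Under $\mathbb Q$, the signs $2\omega_e-1$ are independent of the data, so $\mathbb E_{\mathbb Q}e^{t\Psi}\le e^{t^2q_K/2}$. The variational inequality for relative entropy then gives

$$
\mathbb E_{\mathbb P_*}\Psi\le\{2q_K\,\mathrm{KL}(\mathbb P_*\,\|\,\mathbb Q)\}^{1/2}.
$$

By (S.17),

$$
\mathbb E_{\mathbb P_1}\varphi-\mathbb E_{\mathbb P_0}\varphi\le C(K^{-1}+L_0^{-1/2}).
$$

Since $L_0\ge\log K_0$, this is at most $1/20$ for large $K_0$. Taking the supremum over $\varphi$ proves the lemma. $\square$
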